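# The Price of Equal Weights in Computing Bayesian Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $\alpha=E\{r(Z)\}$, with $Z\in\mathbb R^d$, can be computed by averaging over $m$ random parameter values, when the weights are of order $1/m$ and the design does not depend on $r$. This is the setting of the general framework of Andradóttir and Glynn. Error is measured in the worst case over a Hölder ball of order $s$. For bounded densities with connected, uniformly thick superlevel sets, the least variance attainable by any coupling of $m$ copies of $Z$ is of order $m^{-1}E\{\rho_m(Z)^{2s}\}$. Here $\rho_m(z)$ is the radius, capped at one, of the ball about $z$ that has probability $1/m$. A companion formula covers biased rules. We then obtain the optimal rate of the framework when a budget $c$ is divided into equal runs of length $t$. Suppose the bias is of order $1/t$ and $s>d/2$. The rate $c^{-1/2}$ is attainable for a normal prior exactly when $s\ge d-1$. It is unattainable for Student priors, and for two or more independent gamma parameters of shape at least one, even if $r$ is infinitely differentiable.

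**Key words:** Bayesian simulation, dependent sampling, equal-weight quadrature, minimax rate, unbounded priors

## 1. INTRODUCTION

Suppose that the arrival and service rates of a call center are unknown and have been given gamma distributions. Write $Z$ for the vector of rates, $\mu$ for its law, and $r(z)$ for the long-run fraction of calls lost when $Z=z$. A run of length $t$ yields an estimate $\hat r_t(z)$ with variance of order $1/t$ and bias of order $t^{-\gamma}$, usually with $\gamma=1$. Given a budget $c=mt$, one estimates $\alpha=E\{r(Z)\}$ by

$$\bar\alpha(c)=\sum_{i=1}^m W_i\,\hat r_t(Z_i).\tag{1}$$

Andradóttir and Glynn (2016), referred to below as AG, analyze this estimator. When $\gamma=1$, independent sampling gives the rate $c^{-1/3}$. If $r$ is suitably regular after $\mu$ has been transformed to the uniform law, quasi-random points come within a logarithmic factor of $c^{-1/2}$. In one dimension, Simpson's rule attains $c^{-1/2}$ whenever $\gamma\ge4/7$.

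Their general framework allows any random nodes and weights with $l\le mW_i\le u$, for positive constants $l$ and $u$. It takes as given the rate of convergence of the outer error

$$\mathcal E(r)=\sum_{i=1}^mW_i\,r(Z_i)-E\{r(Z)\}.$$

They leave other ways of choosing the nodes, such as stratification and Latin hypercube sampling, for future work.

We find the best rate that any such choice can deliver. We impose smoothness on $r$ in the original parameter. This differs from the regularity used in AG's examples, which for unbounded priors excludes functions as simple as $\sin z$.

A *rule* is a random choice of nodes and weights whose law does not depend on $r$. It is *unbiased* if $E\{\sum_iW_i\delta_{Z_i}\}=\mu$. It is a *coupling* if $W_i=1/m$ and every $Z_i$ has law $\mu$.

Let $|\cdot|$ be the maximum norm and $B(z,y)$ the closed ball of radius $y$ about $z$. For $s>0$, put $p=\lceil s\rceil-1$. Let $\mathcal F_s$ consist of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,p$ are bounded by one, and whose derivatives of order $p$ are Hölder continuous with exponent $s-p$ and constant one. For real $n\ge1$, define

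$$\rho_n(z)=\min\Big\{1,\ \inf\{y>0:\mu(B(z,y))\ge1/n\}\Big\},\qquad v_n^2=\frac1nE\{\rho_n(Z)^{2s}\}.$$

Let $\varepsilon_n$ be the unique positive solution of

$$\varepsilon=E\min\Big\{\rho_n(Z)^s,\ \frac{\rho_n(Z)^{2s}}{n\varepsilon}\Big\},\tag{2}$$

with $\varepsilon_n=0$ if $\rho_n(Z)=0$ almost surely.

Our main result holds under a condition on the superlevel sets of the density (Assumption 4.1). It states that the minimax root mean squared outer error over $\mathcal F_s$ is of order $v_m$ among couplings, and of order $\varepsilon_m$ among all rules with $l\le mW_i\le u$. For $s>d/2$ this gives the following exact orders.

| Prior on $\mathbb R^d$ | Best outer error | Best error of (1) when $\gamma=1$ |
|---|---|---|
| Uniform on a convex body | $m^{-1/2-s/d}$ | $c^{-1/2}$ |
| Standard normal | $m^{-1}(\log m)^{(d-1-s)/2}$ | $c^{-1/2}(\log c)^{\max(d-1-s,\,0)/4}$ |
| Independent gammas, shapes $\ge1$ | $m^{-1}(\log m)^{(d-1)/2}$ | $c^{-1/2}(\log c)^{(d-1)/4}$ |
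| Multivariate Student, $\nu$ degrees of freedom | $m^{-(d+2\nu)/(2d+2\nu)}$ | $c^{-(d+2\nu)/(3d+4\nu)}$ |

In the last two rows, additional smoothness does not improve the rate. Our lower bound needs no assumption on $\mu$. It shows that no prior with unbounded support admits a worst-case outer error $O(m^{-1-\delta})$ with $\delta>0$.

With unrestricted weights, the optimal rate on a cube is $m^{-1/2-s/d}$ (Bakhvalov, 1959). Haber (1969) introduced unbiased rules that are exact for polynomials, and constructed equal-weight ones up to degree three. Dick (2011) gave equal-weight rules of high order on the cube under mixed smoothness. For normal priors, Ouyang, Wang, and He (2024) obtain rates close to $m^{-1}$ with quasi-random points, and faster rates with importance sampling. Goda, Kazashi, and Suzuki (2024) nearly attain $m^{-s-1/2}$ in one dimension with unequal weights. Our results show that unequal weights are necessary for such gains.

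That equal weights fit poorly with regions of small probability is known from the deterministic theory of polynomial exactness; see Gautschi (1975) and Gilboa and Peled (2017). We are not aware of earlier matching bounds for randomized rules with comparable weights that cover unbounded priors, all dimensions, and all orders of smoothness.

Section 2 explains the rates informally. Section 3 proves the lower bound, and Section 4 constructs rules that attain it. Section 5 returns to the estimator (1), and Section 6 concludes.

## 2. HEURISTIC ARGUMENTS

Nothing in this section is used in the proofs.

A node of weight $1/m$ represents probability $1/m$, so nodes near $z$ are about $\rho_m(z)$ apart. Suppose that small groups of neighboring nodes integrate polynomials of degree $p$ exactly. A node near $z$ then contributes an error of order $\rho_m(z)^s/m$. If these errors are centered and uncorrelated, their total variance is $v_m^2$. Equation (2) adds the option of placing no nodes in very improbable regions and accepting a bias there.

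For the unbounded priors in the table, the outermost nodes dominate. Under a normal prior they lie near a sphere with radius of order $\sqrt{\log m}$, where the density changes over distances of order $1/\sqrt{\log m}$. There are about $(\log m)^{d-1}$ such nodes, and each contributes an error $(\log m)^{-s/2}/m$. Under a gamma prior their number is the same. Their spacing, however, is of order one, so $s$ drops out.

The difficulty in attaining these rates is that an outer group cannot be both unbiased and exact. A fixed number of points with a prescribed sum of squares is bounded, while the tail of $\mu$ is not. We therefore sample from the outside inward, and cancel the moment errors of each group by adjusting a part of the prior that has not yet been sampled.

## 3. A LOWER BOUND FOR EVERY PRIOR

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Dyadic cubes are half-open. For a cube $Q$ and $a>1$, we write $aQ$ for the closed concentric cube with $a$ times its side. We write $\mu(r)$ for $\int r\,d\mu$.

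The function $\rho_n$ is 1-Lipschitz, and $\mu(B(z,y))<1/n$ when $y<\rho_n(z)$. Both $v_n$ and $\varepsilon_n$ are nonincreasing in $n$. With $T_n(y)=P\{\rho_n(Z)>y\}$, equation (2) gives

$$\varepsilon_n\ge y^s\min\Big\{T_n(y),\sqrt{T_n(y)/n}\Big\},\qquad \varepsilon_n^2\le v_n^2=\frac{2s}n\int_0^1y^{2s-1}T_n(y)\,dy.\tag{3}$$

The next proof uses bumps with random coefficients, as in Bakhvalov (1959). We use two nested bumps for each cube, so that both the presence and the absence of a node cause an error.

**THEOREM 3.1.** *Let $\mu$ be any probability measure on $\mathbb R^d$, let $0<l\le1$, and put $n=2m/l$. Suppose that $\varepsilon_n>0$. The following hold with a constant $C$ depending only on $d$ and $s$.*

*(a) There is a random function $\mathbf r$, with values in $\mathcal F_s\cap C_c^\infty$, such that for every fixed choice of nodes and of weights $W_i\ge l/m$, the variable $\mathcal E(\mathbf r)$ has a density bounded by $C/\varepsilon_n$. Hence, for every rule with $W_i\ge l/m$ and every $\eta>0$, some $r\in\mathcal F_s$ satisfies*

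$$P\{|\mathcal E(r)|>\eta\varepsilon_n\}\ge1-2C\eta.$$

*(b) Every unbiased rule with $W_i\ge l/m$ satisfies $\sup_{r\in\mathcal F_s}E\{\mathcal E(r)^2\}\ge v_n^2/C$.*

**Proof:** We use a Whitney decomposition. Take the maximal dyadic cubes $Q$ whose side $\ell_Q$ satisfies $10\ell_Q\le\inf_Q\rho_n$. They partition $\{\rho_n>0\}$. Maximality and the Lipschitz property give

$$9\ell_Q\le\rho_n\le23\ell_Q\quad\text{on }3Q.$$

Therefore $\mu(3Q)<1/n$, and the cubes $3Q$ have bounded overlap.

Put $a_Q=\ell_Q^s$ and $b_Q=\min\{a_Q,a_Q^2/(n\varepsilon_n)\}$, and let $\kappa_0=23^{-2s}/2$. By the definitions of $\varepsilon_n$ and $v_n$, some finite subfamily of the cubes satisfies

$$\sum_Qb_Q\mu(Q)\ge\kappa_0\varepsilon_n,\qquad\sum_Qa_Q^2\mu(Q)\ge\kappa_0nv_n^2.\tag{4}$$

All sums below run over this subfamily.

By translating and dilating two fixed smooth functions, choose $\phi_Q$ and $\psi_Q$ with

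$$1_Q\le\phi_Q\le1_{2Q}\le\psi_Q\le1_{3Q}.$$

Let $U_0$ and the $U_Q$ be independent and uniform on $[-1,1]$. Set

$$r_0=\sum_Qb_Q\phi_Q,\qquad\mathbf r=\kappa_1\Big(U_0r_0+\sum_QU_Qa_Q\psi_Q\Big).$$

Each $a_Q\phi_Q$ and $a_Q\psi_Q$ has Hölder norm of order $s$ at most $C$. For any two points, only boundedly many of the supports contain either point. Thus $\mathbf r\in\mathcal F_s$ for a suitable $\kappa_1=\kappa_1(d,s)$.

Fix the nodes and weights, and let $w_Q$ be the total weight of the nodes in $2Q$. If $w_Q>0$, then $w_Q\ge2/n$, and so $\mathcal E(\psi_Q)\ge w_Q-1/n\ge w_Q/2$. In all cases, therefore, $\mathcal E(\psi_Q)^2\ge w_Q/(2n)$. It follows that

$$\Sigma^2:=\sum_Qa_Q^2\,\mathcal E(\psi_Q)^2\ge\frac1{2n}\sum_Qa_Q^2w_Q.\tag{5}$$

By (4) and (5),

$$\kappa_0\varepsilon_n\le\mu(r_0)\le|\mathcal E(r_0)|+\sum_Qb_Qw_Q\le|\mathcal E(r_0)|+2\Sigma^2/\varepsilon_n.$$

Consequently $(\mathcal E(r_0)^2+\Sigma^2)^{1/2}\ge\kappa_0\varepsilon_n/3$.

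Hyperplane sections of a unit cube have volume at most $\sqrt2$ in every dimension (Ball, 1986). Hence a combination $\sum_je_jU_j$ of independent uniforms on $[-1,1]$ has density at most $(\sum_je_j^2)^{-1/2}$. This gives the density bound in (a). The second claim of (a) follows by taking $\mathbf r$ independent of the rule and applying Fubini's theorem.

For an unbiased rule, $E\{w_Q\}\ge\mu(Q)$. Since $E\{\mathcal E(\mathbf r)^2\}\ge\kappa_1^2E\{\Sigma^2\}/3$, part (b) follows from (4) and (5). □

**COROLLARY 3.2.** *If $\mu$ has unbounded support, then for infinitely many integers $j$,*

$$\varepsilon_n\ge\kappa\,n^{-1}(\log n)^{-2s}\quad\text{for all }n\in[2^{j-1},2^j).$$

*Hence no sequence of rules with $W_i\ge l/m$ has worst-case root mean squared error $O(m^{-1-\delta})$ over $\mathcal F_s$, for any $s,\delta>0$.*

**Proof:** Choose nondecreasing quantiles $y_j$ with $P\{|Z|>y_j\}\le2^{-j}\le P\{|Z|\ge y_j\}$. Since $y_j\to\infty$, we have $y_{j+1}-y_j\ge j^{-2}$ infinitely often. For such $j$ and $n<2^j$, we have $\rho_n(z)\ge j^{-2}$ whenever $|z|\ge y_{j+1}$. Thus $T_n(j^{-2}/2)\ge2^{-j-1}$. Now apply (3) and Theorem 3.1. □

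## 4. SAMPLING PROCEDURES THAT ATTAIN THE BOUND

Section 4.1 constructs exact couplings on a single cube. Section 4.2 proves the general upper bound, and Section 4.3 evaluates it for the priors in the table.

### 4.1. A single cube

Deterministic equal-weight rules of every degree exist in great generality (Seymour and Zaslavsky, 1984; Kane, 2015). We also need each node to have the correct distribution. For $d=p=1$, this property is the complete mixability of Wang and Wang (2011).

**LEMMA 4.1.** *Given $d$, $p$ and $\Lambda\ge1$, there is an $N_0$ with the following property. Let $\pi$ be a probability measure on $I=[0,1]^d$ that dominates $\Lambda^{-1}$ times Lebesgue measure, and let $N\ge N_0$ be an integer. Then there are random points $X_1,\dots,X_N$, each with law $\pi$, such that almost surely $N^{-1}\sum_ig(X_i)=\pi(g)$ for all polynomials $g$ of degree at most $p$.*

**Proof:** The case $p=0$ is trivial. Otherwise, let $\mathbf P:I\to[0,1]^q$ list the nonconstant monomials of degree at most $p$. Call a tuple $(x_1,\dots,x_N)$ *exact* if $\sum_i\mathbf P(x_i)=N\pi(\mathbf P)$.

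The exact tuples form a compact set. Hence the expected empirical measures of random exact tuples form a convex, weakly compact set. We must show that this set contains $\pi$, because a random permutation then gives the required marginals. By the separation theorem, it suffices to find, for each continuous $g$, an exact tuple with

$$\sum_ig(x_i)\le N\pi(g).\tag{6}$$

*Normalizing $g$.* The point $\pi(\mathbf P)$ is interior to the convex hull of $\mathbf P(I)$. Otherwise some nonzero polynomial, nonnegative on $I$, would have $\pi$-integral zero. On this convex hull, consider the convex function

$$v\mapsto\min\{\omega(g):\omega\text{ is a probability measure on }I,\ \omega(\mathbf P)=v\}.$$

It has a supporting affine function $a$ at $\pi(\mathbf P)$, and $a(\mathbf P(x))\le g(x)$ for all $x$. Subtracting $a\circ\mathbf P$ from $g$ does not affect (6). We may therefore assume that $g\ge0$, and that some probability measure $\omega_0$ satisfies $\omega_0(\mathbf P)=\pi(\mathbf P)$ and $\omega_0(g)=0$.

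*Points that correct small moment errors.* The vectors $\partial_j\mathbf P(x)$, for $1\le j\le d$ and $x$ interior to $I$, span $\mathbb R^q$. Hence $\Phi(x_1,\dots,x_q)=\sum_i\mathbf P(x_i)$ has a surjective differential at some interior point $x^*$ of $I^q$. Put $v^*=\Phi(x^*)$. By the implicit function theorem, there are $\delta,\kappa_2>0$ such that

$$\operatorname{vol}\Phi^{-1}(F)\ge\kappa_2\operatorname{vol}F\quad\text{for all Borel }F\subset B(v^*,2\delta).$$

Fix $\eta>0$ with $q\eta/\kappa_2<(2\delta)^q/2$, and let $G=\{x\in I:g(x)\le\Lambda\pi(g)/\eta\}$. Markov's inequality gives $\operatorname{vol}(I\setminus G)\le\eta$. The part of $B(v^*,2\delta)$ outside the compact set $\Phi(G^q)$ therefore has volume less than $(2\delta)^q/2$.

If $|v-v^*|\le\delta$, it follows that some $w\in B(0,\delta)$ has both $v+w$ and $v-w$ in $\Phi(G^q)$. Thus

$$|v-v^*|\le\delta\quad\Longrightarrow\quad 2v\text{ is the sum of }\mathbf P\text{ over }2q\text{ points of }G.\tag{7}$$

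*The remaining points.* By smoothing the empirical measure of $x^*$, choose a probability measure $\chi$ on $I$ with bounded density and $|q\chi(\mathbf P)-v^*|\le\delta/2$. Fix an integer $J\ge(q+1)/\delta$. None of $\delta,\eta,\chi,J$ depends on $g$ or $\pi$. For $N\ge N_0(d,p,\Lambda)$, the measure

$$\omega=\tfrac N2\omega_0+\tfrac N2\pi-2qJ\chi$$

is nonnegative. It has mass $N-2qJ$, and $\omega(g)\le N\pi(g)/2$.

By Carathéodory's theorem, a measure with at most $q+2$ atoms has the same mass and the same integrals of $\mathbf P$ and $g$. Move the fractional parts of its masses to an atom at which $g$ is smallest. This produces $N-2qJ$ points, counted with multiplicity. Their $g$-sum is at most $N\pi(g)/2$, and their $\mathbf P$-sum $S$ satisfies $|S-\omega(\mathbf P)|\le q+1$.

The vector $v=(N\pi(\mathbf P)-S)/(2J)$ is then within $\delta$ of $v^*$. Append $J$ copies of the $2q$ points given by (7). The resulting $N$-tuple is exact, and its $g$-sum is at most $(N/2+2qJ\Lambda/\eta)\pi(g)$. This proves (6) once $N\ge4qJ\Lambda/\eta$. □

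### 4.2. General priors

**ASSUMPTION 4.1.** *The measure $\mu$ has a density $f$. There are a bounded Borel function $f_0\ge0$ and constants $A\ge1$ and $0<\theta\le1$ such that:*

*(i) $f_0\le f\le Af_0$.*

*(ii) For every $\tau>0$, the set $L(\tau)=\{f_0\ge\tau\}$ is connected or empty.*

*(iii) If $z\in L(\tau)$ and $0<y\le1$, then $L(\tau)\cap B(z,y)$ contains a ball of radius $\theta y$.*

The function $f_0$ allows us to flatten the peak of $f$. The density need not be continuous.

**LEMMA 4.2.** *Under Assumption 4.1:*

*(a) If $\rho_n(z)>y>0$, then $f(z)\le A/(n(2\theta y)^d)$.*

*(b) If $n\ge m$, then $\rho_n\le\rho_m\le C(n/m)^{1/d}\rho_n$. In particular, $v_n\asymp v_m$ and $\varepsilon_n\asymp\varepsilon_m$ when $n\asymp m$.*

**Proof:** For $y\le1$, the assumption gives $\mu(B(z,y))\ge(2\theta y)^df(z)/A$. This proves (a).

For (b), let $y=\rho_n(z)$ and $J=(An/m)^{1/d}/\theta$. If $Jy\ge1$, then $\rho_m(z)\le Jy$. Otherwise $\mu(B(z,y))\ge1/n$, so some $z'\in B(z,y)$ has $f(z')\ge1/(n(2y)^d)$. Then $\mu(B(z',Jy))\ge1/m$, and hence $\rho_m(z)\le(J+1)y$. The comparison of $v_n$ and $v_m$ is immediate. For $\varepsilon_n$ and $\varepsilon_m$, note that the right-hand sides of (2) are comparable and nonincreasing in $\varepsilon$. □

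The next construction is a martingale that preserves polynomial moments, an idea also used in the balanced survey sampling of Deville and Tillé (2004). Here each step preserves the moments locally, at a scale set by the prior.

**THEOREM 4.3.** *Suppose that Assumption 4.1 holds. There is a constant $C=C(d,s,A,\theta)$ such that, for every integer $m\ge C/\sup f_0$:*

*(a) Some coupling of $m$ copies of $Z$ satisfies $\sup_{r\in\mathcal F_s}E\{\mathcal E(r)^2\}\le Cv_m^2$.*

*(b) Some rule with $m$ nodes and weights $1/m$ satisfies $\sup_{r\in\mathcal F_s}E\{\mathcal E(r)^2\}\le C\varepsilon_m^2$.*

**Proof:** Let $K\ge1$ be a constant, to be fixed in Step 4. Until then, the constants $C$ do not depend on $K$. Call a dyadic cube of side $2^{-k}$ a *$k$-cube*.

*Step 1: cells.* Put $L_k=L(K2^{kd}/m)$. These sets decrease with $k$. They have finite volume, so they are bounded by Assumption 4.1(iii). Let $k_0$ be the least integer with $2^{-k_0}\le\theta$, and let $k_1$ be the largest $k$ with $L_k\neq\emptyset$. The condition on $m$ ensures that $k_1\ge k_0$.

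Let $D_k$ be the union of the $(k-1)$-cubes $Q$ for which $3Q$ meets $L_k$. Then

$$L_k\subset D_k,\qquad D_{k+1}\subset D_k,\qquad D_{k_1+1}=\emptyset.$$

For $k_0\le k\le k_1$, the set $D_k\setminus D_{k+1}$ is a finite union of $k$-cubes, which we call the *cells of level $k$*. The cells and the *exterior* $\mathbb R^d\setminus D_{k_0}$ partition $\mathbb R^d$.

If $Q$ is a cell of level $k$, then $3Q$ misses $L_{k+1}$, so $f\le AK2^{(k+1)d}/m$ on $3Q$. Consequently

$$m\mu(Q)\le2^dAK,\qquad\rho_m\ge\tfrac18(AK)^{-1/d}\,2^{-k}\ \text{ on }Q.\tag{8}$$

The same argument, applied to $(k_0-1)$-cubes, gives the second inequality on the exterior with $k=k_0$. We assign the exterior level $k_0$.

*Step 2: order and reservoirs.* Call a $k$-cube *full* if it lies in $L_k$. A full $k$-cube is either a cell of level $k$ or a subset of $D_{k+1}$. By Assumption 4.1(iii), for $k\ge k_0$ and $z\in L_k$, the ball $B(z,2^{-k}/\theta)$ contains a full $k$-cube.

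Join two full $k$-cubes if their distance is at most $3\cdot2^{-k}/\theta$. This graph is connected, because any two points of the connected set $L_k$ are linked by a finite chain in $L_k$ with steps at most $2^{-k}$. Choose a spanning tree with root $Q_k^*$. For $k<k_1$, choose the root within distance $2^{-k}/\theta$ of some full $(k+1)$-cube $R_k^*$.

We process the exterior first, and then the levels in increasing order. Within a level, the cells that are not full come first. The full cells follow in order of decreasing depth in the tree. The last cell is $Q_{k_1}^*$.

Every region except the last receives a cube called its *reservoir*:

- The exterior receives any full $k_0$-cube.
- A cell of level $k$ that is not full receives a full $k$-cube within distance $C2^{-k}$. One exists because the cell lies in $D_k$.
- A full cell other than $Q_k^*$ receives its parent in the tree.
- If $k<k_1$ and $Q_k^*$ is a cell, it receives $R_k^*$.

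Thus the reservoir of a level-$k$ cell lies in $L_k$, is within distance $C2^{-k}$ of the cell, and is covered by cells that are processed later.

*Step 3: sampling.* We maintain a list of nodes and a residual measure $\xi$, initially $\mu$. The measure

$$M=\xi+\frac1m\sum_{\text{nodes }x}\delta_x$$

will always have mass one. Step 4 verifies the invariant

$$\xi=0\ \text{ on processed regions},\qquad\tfrac12\mu\le\xi\le\tfrac32\mu\ \text{ elsewhere}.\tag{9}$$

To *sample* a set $S$, put $\lambda_S=m\xi(S)$ and draw $N_S\in\{\lfloor\lambda_S\rfloor,\lceil\lambda_S\rceil\}$ with mean $\lambda_S$. Then draw $N_S$ independent nodes from the normalized restriction of $\xi$ to $S$. Note that $\operatorname{Var}N_S\le\lambda_S$.

For the exterior $S$, sample $S$ and remove $\xi|_S$ from $\xi$. Then subtract from $\xi$ the signed mass $(N_S-\lambda_S)/m$, spread uniformly over the reservoir.

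Now let $Q$ be a cell of level $k$ with reservoir $R$. Divide $Q$ into $j^d$ congruent subcubes, where $j=\lceil K^{1/(d+1)}\rceil$, and sample these independently. Put

$$\zeta=\frac1m\sum_{\text{new nodes }x}\delta_x-\xi|_Q.$$

Let $\mathcal K_R$ be the reproducing kernel of the polynomials of degree at most $p$ in $L^2(R)$. Let $\Pi\zeta$ be the signed measure on $R$ with density $z\mapsto\int\mathcal K_R(x,z)\,\zeta(dx)$. Replace $\xi$ by $\xi-\xi|_Q-\Pi\zeta$.

The resulting increment of $M$ is $\Delta=\zeta-\Pi\zeta$. It annihilates all polynomials of degree at most $p$. Since $\Pi$ is linear, $\Delta$ has mean zero given the past.

At the last cell $Q$, the number $N=m\xi(Q)$ is an integer, because $M$ has mass one. By (9) and fullness, $N\ge K/2$. The normalized residual measure dominates $(3\cdot2^dA)^{-1}$ times the uniform law on $Q$. If $K\ge2N_0$, Lemma 4.1 replaces the residual by $N$ nodes. Again the increment is conditionally centered and annihilates polynomials of degree at most $p$.

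The law in this last step can be chosen measurably as a function of the past. Indeed, for each $N$, the pairs consisting of a measure on the closed cube and an exact coupling of it form a compact set, so a Borel selection exists.

*Step 4: the invariant.* Suppose that (9) holds before a level-$k$ cell $Q$, other than the last, is processed. Put $\lambda=m\xi(Q)$. By (8), $\lambda\le CK$. By scaling, for $x\in Q$ and $z\in R$,

$$|\mathcal K_R(x,z)|\le C2^{kd},\qquad|\nabla_x\mathcal K_R(x,z)|\le C2^{k(d+1)}.\tag{10}$$

On each subcube $S$ the kernel therefore oscillates by at most $C2^{kd}/j$, and $|N_S-\lambda_S|\le1$. Hence the density of $\Pi\zeta$ is bounded in absolute value by

$$\frac{C2^{kd}}m\Big(j^d+\frac\lambda j\Big)\le CK^{-1/(d+1)}\,\frac{K2^{kd}}m.\tag{11}$$

The adjustment for the exterior satisfies the same bound.

A point $z$ lies in the reservoirs of at most $C$ regions of level $k$, and in none of them unless $K2^{kd}/m\le f_0(z)$. Summing (11) over these $k$ gives a geometric series. All adjustments at $z$ together are therefore at most $CK^{-1/(d+1)}f_0(z)$. Fix $K\ge2N_0$ so large that this is at most $f_0(z)/2$. Then (9) follows by induction. From now on, constants may depend on $K$.

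*Step 5: the variance.* The measures $M$ form a martingale that starts at $\mu$ and ends at the empirical measure of exactly $m$ nodes. After a random permutation, each node has law $\mu$.

Let $r\in\mathcal F_s$, and consider a level-$k$ cell $Q$ that receives $N$ nodes. Its increment is supported in a set of diameter at most $C2^{-k}$. By (10), the total variation of the increment is at most $C(N+\lambda)/m$. Subtracting a Taylor polynomial from $r$ gives

$$|\Delta(r)|\le C2^{-ks}(N+\lambda)/m.\tag{12}$$

Given the past, $N$ has mean $\lambda$ and variance at most $\lambda$. Also $\lambda\le\frac32m\mu(Q)\le C$. Hence

$$E\{\Delta(r)^2\}\le C2^{-2ks}\mu(Q)/m.\tag{13}$$

Both bounds include the last cell, where $N=\lambda$.

For the exterior $S$, independence of the nodes and $|r|\le1$ give $E\{\Delta(r)^2\}\le5\lambda_S/m^2$. Since $k_0$ is a constant, (12) and (13) hold there too.

The increments are orthogonal and sum to $\mathcal E(r)$. Summing (13) and using (8) proves (a).

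*Step 6: the biased rule.* Call a region of level $k$ *coarse* if $2^{-ks}>m\varepsilon_m$. Change the construction in one respect: if a coarse region has $\lambda<1$, place no nodes in it, and adjust its reservoir by the same formula as before. Bound (11), and hence (9), remain valid. The last cell has $\lambda\ge1$, so its step is unchanged.

Every coarse region now has $N\le C\lambda$. By (12), it satisfies $|\Delta(r)|\le C2^{-ks}\mu(Q)$ surely. The other increments remain conditionally centered and satisfy (13).

Let $a(z)=2^{-ks}$ on regions of level $k$. By (8), $a\le C\rho_m^s$, so (2) gives

$$\int\min\{a,a^2/(m\varepsilon_m)\}\,d\mu\le C\varepsilon_m.$$

Therefore

$$\big(E\{\mathcal E(r)^2\}\big)^{1/2}\le C\int_{\{a>m\varepsilon_m\}}a\,d\mu+C\Big(\frac1m\int_{\{a\le m\varepsilon_m\}}a^2\,d\mu\Big)^{1/2}\le C\varepsilon_m.\qquad\square$$

**COROLLARY 4.4.** *Suppose that Assumption 4.1 holds and $0<l\le1\le u$. The minimax root mean squared error over $\mathcal F_s$ is of order $\varepsilon_m$ among rules with $l\le mW_i\le u$. It is of order $v_m$ among the unbiased rules in this class, and also among couplings. The constants do not depend on $m$.*

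**Proof:** Combine Theorem 3.1, Lemma 4.2(b) and Theorem 4.3. Independent sampling covers the finitely many $m$ excluded from Theorem 4.3. □

### 4.3. Examples

**PROPOSITION 4.5.** *The four priors in the table of Section 1 satisfy Assumption 4.1. For $s>d/2$, both $\varepsilon_m$ and $v_m$ have the orders shown in its middle column.*

**Proof:** In each case we bound $T_m$ and apply (3).

*Uniform.* Take $f_0=f$. Convexity gives the assumption, and $\rho_m\asymp m^{-1/d}$ on the body.

*Student.* Here $f(z)\propto(1+\|z\|_2^2/\nu)^{-(d+\nu)/2}$. Let $f_0$ be the minimum of $f$ and its value on the Euclidean unit sphere. The nonempty sets $L(\tau)$ are then Euclidean balls of radius at least one, so the assumption holds.

For $\tau\le1$ we have $P\{f(Z)\le\tau\}\asymp\tau^{\nu/(d+\nu)}$. Lemma 4.2(a) gives

$$T_m(y)\le C(my^d)^{-\nu/(d+\nu)}.$$

Since $\log f$ is Lipschitz, $\rho_m(z)=1$ when $f(z)\le\kappa/m$. Thus $T_m(1/2)\ge\kappa m^{-\nu/(d+\nu)}$, and the two bounds in (3) match.

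*Gamma.* Truncate each marginal density $f_i$ at a height low enough to create a flat top of length at least two, and let $f_0$ be the product. The sets $L(\tau)$ are star-shaped. Each coordinate can be moved up to distance one, in at least one direction, without decreasing its factor. So the assumption holds with $\theta=1/2$.

Beyond the mode, the gamma tail probability is at most a constant times the density. Before the mode, the support is bounded. It follows that $\int_{\{f_i\le\tau\}}f_i\le C\tau$. Comparison with a product of independent uniform variables gives

$$P\{f(Z)\le\tau\}\le C\tau\,(1+\log_+(1/\tau))^{d-1}.$$

By Lemma 4.2(a), $T_m(y)\le C(\log m)^{d-1}/(my^d)$.

Beyond a fixed threshold, each $-\log f_i$ has derivative between two positive constants. Consider the points whose coordinates all exceed this threshold by one and at which $\kappa/(2m)\le f\le\kappa/m$. They form a set with volume of order $(\log m)^{d-1}$, and $\rho_m=1$ on it if $\kappa$ is small. Hence $T_m(1/2)\ge\kappa(\log m)^{d-1}/m$. The bounds in (3) match because $2s>d$.

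*Normal.* Choose $f_0$ as in the Student case, and put $R=\sqrt{\log m}$. We use the tail estimate $P\{\|Z\|_2\ge x\}\asymp x^{d-2}e^{-x^2/2}$ for $x\ge1$. With Lemma 4.2(a), it gives

$$T_m(y)\le\frac{CR^{d-2}}{my^d}\quad\text{for }m^{-1/(2d)}\le y\le1/R.$$

For smaller $y$ it gives $T_m(y)\le CR^d/(my^d)$. That range contributes negligibly to the integral in (3), because $2s>d$.

Lemma 4.2(a) also shows that $\rho_m\le1/(2R)$ on a centered Euclidean ball whose radius $x_m$ satisfies $e^{-x_m^2/2}\asymp R^d/m$. Since $\rho_m$ is 1-Lipschitz, $\rho_m(z)>y\ge1/R$ implies $\|z\|_2\ge x_m+y/2$. For large $m$ we have $x_m\ge R$, so

$$T_m(y)\le CR^{2d-2}e^{-Ry/2}/m\quad\text{for }1/R\le y\le1.$$

Integration yields $v_m^2\le CR^{2d-2-2s}/m^2$.

Conversely, if $\|z\|_2\le2R$, then $f$ varies by a bounded factor on $B(z,2/R)$. If also $f(z)\le\kappa R^d/m$, then $\rho_m(z)>1/R$. The tail estimate now gives $T_m(1/R)\ge\kappa R^{2d-2}/m$. By (3), $\varepsilon_m\ge\kappa R^{d-1-s}/m$. □

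## 5. THE GENERAL FRAMEWORK

We now include simulation noise and bias. Fix $\gamma>0$ and $0<l\le1\le u$.

**ASSUMPTION 5.1.** *The estimator (1) satisfies:*

*(i) The integer $m\in[1,c]$ is deterministic, and $t=c/m$.*

*(ii) The nodes and weights have a law that does not depend on the simulated model, and $l\le mW_i\le u$.*

*(iii) Given the nodes and weights, the outputs are independent, and the output at a node $z$ has the law of $\hat r_t(z)$.*

Let $\mathcal M_s$ be the class of models for which, for all $z$ and all $t\ge1$,

$$r\in\mathcal F_s,\qquad|E\{\hat r_t(z)\}-r(z)|\le t^{-\gamma},\qquad\operatorname{Var}\{\hat r_t(z)\}\le1/t.$$

Our lower bounds use only models of the form

$$\hat r_t(z)=r(z)+b\,t^{-\gamma}+t^{-1/2}N(0,1),\qquad b\text{ constant}.\tag{14}$$

These satisfy the noise and bias conditions in parts (i)–(iii) of AG's Assumption 5.2.

**THEOREM 5.1.** *Suppose that Assumption 4.1 holds, and put*

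$$\mathcal R(c)=c^{-1/2}+\min_{1\le m\le c}\{\varepsilon_m+(m/c)^\gamma\}.$$

*(a) Some equal-weight estimator satisfying Assumption 5.1 has root mean squared error at most $C\mathcal R(c)$ throughout $\mathcal M_s$.*

*(b) For every estimator satisfying Assumption 5.1 and every $\eta>0$, some model in $\mathcal M_s$ has*

$$P\{|\bar\alpha(c)-\alpha|>\eta\mathcal R(c)\}\ge1-C\eta.$$

*The constant $C$ does not depend on $c$ or $\eta$. For $\gamma=1$ and $s>d/2$, the orders of $\mathcal R(c)$ for the four priors of Section 1 are those in the last column of the table.*

**Proof:** For (a), take the minimizing $m$ and the rule of Theorem 4.3(b), or independent sampling if $m$ is too small for that theorem. The outer error, the bias and the noise have $L^2$ norms at most $C\varepsilon_m$, $(m/c)^\gamma$ and $c^{-1/2}$, respectively.

For (b), use (14) with the random function $\mathbf r$ of Theorem 3.1 and an independent $b$ uniform on $[-1,1]$. Then

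$$\bar\alpha(c)-\alpha=\mathcal E(\mathbf r)+b\,t^{-\gamma}\sum_iW_i+G_c.\tag{15}$$

Given the nodes and weights, the three terms are independent, and $G_c$ is centered normal with variance between $l^2/c$ and $u^2/c$.

By Theorem 3.1 and Lemma 4.2(b), the first term has conditional density at most $C/\varepsilon_m$. The other two have conditional densities at most $Ct^\gamma$ and $C\sqrt c$. The density of the sum is at most the smallest of these bounds, and so at most $C/\mathcal R(c)$. Fubini's theorem gives (b).

The orders in the table follow from Proposition 4.5 by balancing $\varepsilon_m$ against $m/c$. □

The unfavorable model in Theorem 5.1 may change with $c$. The next result shows that a single infinitely differentiable model is enough to rule out the rate $c^{-1/2}$.

**THEOREM 5.2.** *Suppose that one of the following holds:*

*(a) $\gamma=1$, and $\mu$ is a Student prior or a product of $d\ge2$ gamma laws with shapes at least one.*

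*(b) $\gamma<1$, and $\mu$ is any prior with unbounded support.*

*Let $\bar\alpha(c)$, $c=1,2,\dots$, satisfy Assumption 5.1. Then there is a model of the form (14), with $r$ and each of its derivatives bounded, for which $\sqrt c\,(\bar\alpha(c)-\alpha)$ is not tight.*

**Proof:** Put $S_s(c)=\min_{1\le m\le c}\{\varepsilon_{2m/l}+(m/c)^\gamma\}$, with $\varepsilon$ computed for smoothness $s$. We first show that $\sqrt c\,S_s(c)$ is unbounded for every $s>d/2$.

In case (a), this follows from Proposition 4.5. In case (b), take $n$ as in Corollary 3.2 and $c=\lceil n^{1+1/\gamma}\rceil$. If $2m/l\le n$, then $\varepsilon_{2m/l}\ge\kappa n^{-1}(\log n)^{-2s}$. Otherwise $(m/c)^\gamma\ge\kappa/n$. The claim follows because $(1+1/\gamma)/2>1$.

Now suppose that tightness holds for every $(r,b)$ in the Fréchet space $C_b^\infty(\mathbb R^d)\times\mathbb R$. Let $Y_c(r,b)$ be $\sqrt c$ times the sum of the first two terms of (15). It is linear and pathwise continuous in $(r,b)$. Since $\sqrt c\,G_c$ is tight, so is $Y_c(r,b)$.

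The sets

$$F_j=\{(r,b):P\{|Y_c(r,b)|>j\}\le1/8\text{ for all }c\},\qquad j=1,2,\dots,$$

are closed by Fatou's lemma, and they cover the space. By Baire's theorem, one of them has an interior point. Taking differences, we obtain $P\{|Y_c|>2j\}\le1/4$ for all $c$, throughout a neighborhood of zero.

For some $\delta>0$ and $s>d/2$, this neighborhood contains $(\delta r,\delta b)$ whenever $r\in\mathcal F_s\cap C_c^\infty$ and $|b|\le1$. On the other hand, Theorem 3.1 and the density argument following (15) provide, for each $c$, such a pair $(r,b)$ with

$$P\{|Y_c(r,b)|>\kappa\sqrt c\,S_s(c)\}\ge1/2.$$

Hence $\delta\kappa\sqrt c\,S_s(c)\le2j$ for all $c$, a contradiction. □

**Remark 5.3.** *For the normal and gamma priors, the logarithmic losses are caused by the condition $W_i\ge l/m$. Two distinct weights suffice to remove them.*

To see this, let $s>d/2$ and $L=L(m^{-2/3})$. For these priors,

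$$\operatorname{vol}L\le C(\log m)^d,\qquad\mu(L^c)\le Cm^{-2/3}(\log m)^d.$$

The conditional law $\mu(\cdot\mid L)$ satisfies Assumption 4.1 with the same $A$ and $\theta$. Apply Theorem 4.3(a) to it, and give each node weight $\mu(L)/m$. Add $m$ independent nodes from $\mu(\cdot\mid L^c)$, each with weight $\mu(L^c)/m$. This rule is unbiased. By Lemma 4.2(a), its variance is at most

$$\frac C{m^2}\int_L(mf)^{1-2s/d}\,dz+\frac{\mu(L^c)^2}m=o(m^{-2}).$$

With $\gamma=1$ and $m\asymp\sqrt c$, the resulting estimator has root mean squared error $O(c^{-1/2})$ throughout $\mathcal M_s$.

## 6. CONCLUSION

Under Assumption 4.1, the accuracy available from comparable weights is determined by the radius $\rho_m$, and equal weights attain the optimal order. This identifies the best worst-case rate of the AG framework on bounded Hölder classes. It also limits every method that only induces dependence among draws from the prior, including equal-probability stratification, Latin hypercube sampling, and randomized quasi-random sampling with any transformation to $\mu$.

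The lower bounds concern designs chosen in advance and, in Section 5, equal run lengths. They do not apply to all simulation algorithms, as Remark 5.3 illustrates. As in AG, we do not charge for generating the nodes, and the last step of our construction rests on an existence proof. An efficient implementation, a central limit theorem for the coupling, and the dependence of the constants on $d$ are not addressed here.

## REFERENCES

S. Andradóttir and P. W. Glynn. Computing Bayesian means using simulation. *ACM Transactions on Modeling and Computer Simulation*, 2016. Statement numbers refer to the 2013 manuscript.

N. S. Bakhvalov. On the approximate calculation of multiple integrals (in Russian). *Vestnik Moskovskogo Universiteta*, 1959.

K. Ball. Cube slicing in $\mathbb R^n$. *Proceedings of the American Mathematical Society*, 1986.

J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.

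J. Dick. Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. *Annals of Statistics*, 2011.

W. Gautschi. Nonexistence of Chebyshev-type quadratures on infinite intervals. *Mathematics of Computation*, 1975.

S. Gilboa and R. Peled. Chebyshev-type quadratures for doubling weights. *Constructive Approximation*, 2017.

T. Goda, Y. Kazashi, and Y. Suzuki. Randomizing the trapezoidal rule gives the optimal RMSE rate in Gaussian Sobolev spaces. *Mathematics of Computation*, 2024. arXiv:2212.11476.

S. Haber. Stochastic quadrature formulas. *Mathematics of Computation*, 1969.

D. M. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. *Transactions of the American Mathematical Society*, 2015.

D. Ouyang, X. Wang, and Z. He. Achieving high convergence rates by quasi-Monte Carlo and importance sampling for unbounded integrands. *SIAM Journal on Numerical Analysis*, 2024.

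P. D. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Advances in Mathematics*, 1984.

B. Wang and R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 2011.
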